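# Can Errors Cancel? Uniqueness in Off-policy DAE via a Single Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy Direct Advantage Estimation (DAE) rests on a theorem of Pan & Schölkopf (2024): the value, advantage and luck functions of a target policy form the unique minimizer of a constrained multi-step squared error. The original proof identifies the three functions in turn, using three conditional expectations over trajectories and the uniqueness of the solution to a multi-step Bellman equation. We give a proof that needs neither. The constraints allow us to leave every state by a transition whose estimation error is nonnegative, and errors cannot cancel along a trajectory made of such transitions. This gives one inequality, which determines all three functions. The argument covers every target policy and backup length under the original coverage assumption.

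## 1 Introduction

Suppose that two commentators are scoring a game of backgammon. Each assigns a value to every position and a credit to every turn. Both are fair, in that the credits for the turns available from any position average to zero. Suppose also that their books give the same total over every possible stretch of ten turns. Must they agree on each turn?

It may seem that a disagreement on one turn could be offset by an opposite one later. However, fairness means that every position offers a turn which the first commentator credits at least as highly as the second. If play keeps following such turns, the offset never arrives.

We show that this observation proves the main theorem of Pan & Schölkopf (2024). One commentator is a minimizer of the Off-policy DAE objective, and the other is the true decomposition of the return into skill and luck. Since their totals agree on *every* trajectory, we can pick a convenient trajectory and never average over the rest.

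This note contributes:

- A self-contained proof of the theorem, whose uniqueness part comes down to one inequality along one trajectory.
- A two-state example that clarifies how the coverage assumption must be read.

## 2 Background

Let $(\mathcal S,\mathcal A,p,r,\gamma)$ be a Markov Decision Process (MDP) with $\mathcal S$ and $\mathcal A$ finite and $0\le\gamma<1$, and write $r_t=r(s_t,a_t)$. A policy assigns a distribution over actions to each state. We call a transition $(s,a,s')$ *possible* if $p(s'|s,a)>0$.

For a policy $\pi$, let $V^\pi(s)$ and $Q^\pi(s,a)$ be the expected discounted returns from $s$ and from $(s,a)$. They satisfy the one-step relations

$$
V^\pi(s)=\sum_a\pi(a|s)Q^\pi(s,a),\qquad Q^\pi(s,a)=r(s,a)+\gamma\sum_{x}p(x|s,a)V^\pi(x).\tag{1}
$$

The advantage (skill) and the luck are

$$
A^\pi(s,a)=Q^\pi(s,a)-V^\pi(s),\qquad B^\pi(s,a,s')=V^\pi(s')-\sum_x p(x|s,a)V^\pi(x).\tag{2}
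$$

**Off-policy DAE.** Fix a backup length $n\ge0$. A *segment* is a sequence $(s_0,a_0,\dots,s_{n+1})$ of $n+1$ consecutive possible transitions. Given estimates $(\hat A,\hat B,\hat V)$, put $\hat A_t=\hat A(s_t,a_t)$ and $\hat B_t=\hat B(s_t,a_t,s_{t+1})$. With segments drawn from a behavior policy $\mu$, the method minimizes

$$
L(\hat A,\hat B,\hat V)=\mathbb E_\mu\Bigg[\Big(\sum_{t=0}^n\gamma^t\big(r_t-\hat A_t-\gamma\hat B_t\big)+\gamma^{n+1}\hat V(s_{n+1})-\hat V(s_0)\Big)^2\Bigg]\tag{3}
$$

under the constraints

$$
\sum_a\pi(a|s)\hat A(s,a)=0\quad\forall s,\qquad\quad\sum_{s'}p(s'|s,a)\hat B(s,a,s')=0\quad\forall s,a.\tag{4}
$$

We call the quantity squared in Equation 3 the *residual* of the segment.

**Coverage.** The policy $\mu$ is *sufficiently explorative* if every possible transition has positive probability of being $(s_0,a_0,s_1)$. This holds when the rollouts of $\mu$ reach every possible transition and a segment may begin at any time in a rollout.

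The condition is equivalent to *every segment having positive probability*, which is the form assumed in the original proof. Indeed, it makes $\Pr(s_0=s)$ and $\mu(a|s)$ positive for all $s$ and $a$, so the probability of a segment is a product of positive factors. Conversely, every possible transition begins some segment. Appendix B shows that the theorem would be false if transitions only had to occur somewhere inside a segment.

## 3 Errors Along a Trajectory

The true functions have zero residual on every segment. Uniqueness therefore asks whether the errors of some other estimate could cancel on every segment too. We explain the idea for deterministic environments first, and then allow random transitions.

### 3.1 The Deterministic Case

Here the constraints force $\hat B=0$ on possible transitions. Let $v=\hat V-V^\pi$ and $e=\hat A-A^\pi$ be the errors of an estimate with zero residuals, and let $e_t$ be the value of $e$ at step $t$. When we subtract the two residuals, the rewards drop out:

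$$
v(s_0)+\sum_{t=0}^n\gamma^te_t=\gamma^{n+1}v(s_{n+1}).\tag{5}
$$

Since $e$ averages to zero under $\pi$, every state has an action with $e\ge0$. Take any first action, and use only such actions afterward. Then $v(s_0)+e_0\le\gamma^{n+1}v(s_{n+1})$. An overestimate at the start of the segment thus requires a strictly larger one at its end, and this is impossible when we start from the largest.

### 3.2 The Stochastic Case

With random transitions, the agent cannot control which segment occurs. This does not restrict the proof. Equation 5 holds on every segment, however unlikely, so we may choose the next states as well as the actions. The only change is to include the error in luck in $e$, and we arrive at the full result.

**Theorem 1** (Pan & Schölkopf, 2024). *For any policies $\mu,\pi$ and any $n\ge0$, the triple $(A^\pi,B^\pi,V^\pi)$ minimizes (3) subject to (4). If $\mu$ is sufficiently explorative, the minimizer is unique: every minimizer has $\hat V=V^\pi$ and $\hat A=A^\pi$ everywhere, and $\gamma\hat B=\gamma B^\pi$ on all possible transitions.*

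Appendix A gives the complete proof. For $\gamma>0$, the last equality says that $\hat B=B^\pi$ on possible transitions. Uniqueness cannot mean more than this, because (1) the values of $\hat B$ on impossible transitions affect neither the objective nor the constraints, and (2) $\hat B$ is absent from the objective when $\gamma=0$.

## 4 Relationship to the Original Proof

Both proofs start from the fact that a minimizer has zero residual on every segment. Pan & Schölkopf then average this identity over trajectories of the target policy, in three stages:

1. Conditioning on $s_0$ gives an $(n+1)$-step Bellman equation for $\hat V$, whose solution is known to be unique.
2. Conditioning on $(s_0,a_0)$ and substituting the first result gives a multi-step expression, which is identified as $A^\pi$.
3. Conditioning on $(s_0,a_0,s_1)$ and substituting both results gives another, which is identified as $\gamma B^\pi$.

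Each stage also needs the later $\hat A_t$ and $\hat B_t$ to have conditional mean zero, which follows from the Markov property and iterated conditioning.

Our proof replaces these stages with two facts about real numbers: a finite list with weighted mean zero has a nonnegative entry, and $m\le\gamma^{n+1}m$ implies $m\le0$. The second fact is the only use of discounting, and takes the place of Bellman uniqueness.

The argument also asks less of the constraints, since its central step uses only the *signs* of the errors. For example, replace (4) by the nonlinear constraints $\max_a\hat A(s,a)=0$ and $\min_{s'}\hat B(s,a,s')=0$, with $s'$ ranging over possible successors. Given two triples with zero residuals, choose $a$ with $\hat A_1(s,a)=0$ and then $s'$ with $\hat B_2(s,a,s')=0$. The difference $e=(\hat A_1-\hat A_2)+\gamma(\hat B_1-\hat B_2)$ is nonnegative on this transition, and swapping the triples gives a transition where it is nonpositive. The same proof then shows that the triples coincide in the sense of Theorem 1, with a minimum over $s'$ in place of the final average.

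## 5 Related Work

**Direct Advantage Estimation.** Pan et al. (2022) introduced DAE for on-policy data. Theorem 1 is due to Pan & Schölkopf (2024), as are the telescoping identity behind its existence part and the passage from zero loss to zero residuals. Only the uniqueness argument that follows these steps is new here. Pan & Schölkopf (2026a) treat partially observable environments by applying the theorem to the MDP of histories. Pan & Schölkopf (2026b) and Pan et al. (2026) use the return decomposition to study control variates. We know of no earlier proof of Theorem 1 besides the original.

**Maximum Principles.** Subtracting two solutions and inspecting a point where their difference is largest is a classical way to prove uniqueness, for instance for discrete harmonic functions (Doyle & Snell, 1984). We borrow this device and combine it with the choice of a trajectory on which the errors have one sign. The example in Section 4 is in the spirit of Littman & Szepesvári (1996), who replace the expectation and maximum in the Bellman equation by more general operators.

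**Path Consistency.** Nachum et al. (2017) also characterize a value function by identities that hold along off-policy paths, in the setting of entropy-regularized control.

## 6 Discussion

The minimizer of Off-policy DAE is unique because centered errors cannot cancel on all trajectories at once, and one well-chosen trajectory is enough to show it.

Like the original theorem, our proof concerns the population objective of a finite MDP, with rewards $r(s,a)$ and exact constraints. The chosen trajectory may be very rare under $\mu$, so useful finite-sample guarantees would need further ideas.

## A Proof of Theorem 1

The proof uses only the setup of Section 2.

*Existence.* By (1) and (2), the triple $(A^\pi,B^\pi,V^\pi)$ satisfies (4), and

$$
r_t-A^\pi_t-\gamma B^\pi_t=V^\pi(s_t)-\gamma V^\pi(s_{t+1}).
$$

Its residual therefore telescopes to zero on every segment. It attains $L=0$ and is a minimizer.

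*Uniqueness.* Any minimizer has $L=0$, so by coverage its residual also vanishes on every segment. Put $v=\hat V-V^\pi$ and, on possible transitions, $e=(\hat A-A^\pi)+\gamma(\hat B-B^\pi)$. Subtracting the two residuals gives, on every segment,

$$
v(s_0)+\sum_{t=0}^n\gamma^t e(s_t,a_t,s_{t+1})=\gamma^{n+1}v(s_{n+1}).\tag{6}
$$

By (4), $\sum_{a,s'}\pi(a|s)\,p(s'|s,a)\,e(s,a,s')=0$ for every $s$. Hence every state has a possible outgoing transition with $e\ge0$.

Let $m=\max_s v(s)$. Take any possible transition $(s,a,s')$ and extend it to a segment by $n$ transitions with $e\ge0$. Then (6) gives

$$
v(s)+e(s,a,s')\le\gamma^{n+1}m.\tag{7}
$$

Choosing $(s,a,s')$ with $v(s)=m$ and $e(s,a,s')\ge0$ yields $m\le\gamma^{n+1}m$, so $m\le0$. Thus $v\le0$, and $v+e\le0$ by (7). The same argument applies to $(-v,-e)$, so $v=0$ and $e=0$.

Finally, by (4), averaging $e=0$ over $s'\sim p(\cdot|s,a)$ gives $\hat A=A^\pi$. This leaves $\gamma\hat B=\gamma B^\pi$ on possible transitions. ∎

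**Remarks.** Pan & Schölkopf (2024) note two extensions of their theorem, and the proof above gives both.

(1) The square in Equation 3 can be replaced by any nonnegative function that vanishes exactly at zero.

(2) Covering the target policy is enough for uniqueness where that policy goes. Let $C$ be a nonempty set of states that $\pi$ never leaves, and let $T$ consist of the transitions with $s\in C$ and $\pi(a|s)p(s'|s,a)>0$. Suppose that each member of $T$ has positive probability of being $(s_0,a_0,s_1)$. Then every segment made of transitions in $T$ has positive probability. From states of $C$, the transitions with $e\ge0$ can be chosen in $T$. Taking $m=\max_{s\in C}v(s)$ therefore proves uniqueness on $C$ and $T$.

## B Counterexample

We show that uniqueness can fail if possible transitions are only required to occur somewhere in a sampled segment. Take $\mathcal S=\{1,2\}$ with a single action, zero rewards, and deterministic transitions $1\to2$ and $2\to2$. Let $n=1$ and $0<\gamma<1$, and start every sampled segment at state 1.

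The only sampled segment is $1\to2\to2$, and it contains both possible transitions. The constraints force $\hat A=\hat B=0$ on them, so

$$
L=\big(\gamma^2\hat V(2)-\hat V(1)\big)^2 .
$$

Every $\hat V$ with $\hat V(1)=\gamma^2\hat V(2)$ is a minimizer, although $V^\pi=0$. If segments may also start at state 2, as the coverage assumption requires, then $\hat V(2)=\gamma^2\hat V(2)$ and uniqueness is restored.
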